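# Learning-Rate Transfer for Any Number of Steps and Any Batch Size: AdamW, Row/Column Normalization and Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs of learning-rate transfer for deep nonlinear networks fix the training run and let the width $w$ grow. In practice, both the batch size and the number of steps exceed the width. We prove bounds that depend on neither. They cover AdamW, row and column normalization, and Newton–Schulz Muon, from Gaussian initialization and with a bounded sum of learning rates. If signals are saturated at any fixed level, the trained loss is within $O(w^{-1/2})$ of its limit, uniformly in the number of steps, the batch size, the data and the input dimension. The rate is optimal, and the result extends to Transformers. For ordinary backpropagation we obtain the same rate up to logarithms at any fixed number of steps. With a bounded activation and any number of steps, light tails in the narrow model alone guarantee transfer to all wider models. In contrast, the optimal learning rate of Muon with exact orthogonalization can change by an arbitrarily large factor between two comparable, arbitrarily large widths. The main tool is a master theorem for tensor programs whose error does not depend on the program's length.

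## 1 Introduction

Large networks are tuned by proxy: the learning rate is chosen on a narrow model and reused on a wide one [3]. Xu, Li and Lu [1] asked for optimizers that make this reliable. They proved width-independent smoothness on balls of the $(p,\mathrm{mean})\to(q,\mathrm{mean})$ operator norm with $q\ge 2p$, and derived the row- and column-normalized MOGA optimizers.

Two gaps separate that result from a transfer theorem. First, a smoothness bound does not compare the losses at two widths. Second, these balls exclude the usual initialization. A matrix with independent $N(0,1/w)$ entries has norm of order at least $w^{\max(1/p-1/2,\,1/2-1/q)}$, as one sees by testing it on a coordinate vector and on the signs of a row.

Theorems that do compare widths in deep networks [2, 4, 5, 6] fix the data and the number of steps while $w\to\infty$. They therefore describe networks with far more neurons per layer than examples seen. This leaves the following question.

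> **Does the optimal learning rate transfer when the batch size, the data set and the number of steps are all much larger than the width?**

We prove four results. In each, the sum of the learning rates is bounded by an arbitrary constant, so features may change by order one.

1. **An optimizer design that transfers** (Theorem 2). Saturate the backpropagated signals entrywise at any fixed level, and also the forward signals if the activation is unbounded. Then AdamW, MOGA and Newton–Schulz Muon transfer at rate $w^{-1/2}$, for any number of steps, batch size and data.
2. **Ordinary backpropagation at any batch size** (Theorem 3). For a fixed number of steps, no saturation is needed.
3. **A certificate from the proxy** (Theorem 4). For bounded activations, ordinary backpropagation and any number of steps, the error at all larger widths is controlled by the tails of the narrow model's backward signals.
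4. **Exact Muon fails** (Theorem 5). Steepest descent in the spectral norm has no such uniform guarantee. Exact row normalization transfers on the same instance.

The usual proofs condition on the Gaussian matrices one product at a time, which exhausts their randomness after about $w$ products. We instead deform a network of width $kw$ continuously into $k$ networks of width $w$. Each product then contributes to the error in proportion to its influence on the loss, and these influences are summable.

**Notation.** $|x|$ is the Euclidean norm. For a vector or matrix, $\|X\|$ is the root mean square of its entries, so $\|X/w\|_{\rm op}\le\|X/w\|_F=\|X\|$ for $X\in\mathbb R^{w\times w}$. On $\mathbb R^w$ we put $\langle x,y\rangle=x^\top y/w$. The entrywise product is $\odot$.

## 2 Comparing Widths: Transfer Without Counting Steps

**Definition 1 (Network).** For a fixed depth $K\ge3$ and input $x\in\mathbb R^d$, let
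$$z_1=W_1x+b_1,\quad y_i=\sigma(z_i),\quad z_i=W_iy_{i-1}+b_i\ \ (2\le i<K),\quad f=\langle a,y_{K-1}\rangle .$$
All hidden layers have width $w$. The initial values are independent. The matrix $W_1=A_1$ has $N(0,\Sigma)$ rows, each hidden matrix $W_i=A_i$ has $N(0,1/w)$ entries, $a$ has entries uniform on $[-1,1]$, and $b_i=0$.

An example $e$ consists of an input $x_e$ and a loss $\mathcal L_e(f)$. The batches $\mathcal B_1,\dots,\mathcal B_T$ and the evaluation set $\mathcal B_{T+1}$ are arbitrary deterministic finite lists of examples, the same at every width. We write $L_w$ for the average loss on $\mathcal B_{T+1}$ after $T$ steps.

**Assumption 1.** The functions $\sigma$ and $\mathcal L_e$ are $C^3$. Their values at $0$ and their derivatives of orders $1,2,3$ are bounded by $C_0$. The inputs satisfy $\sum_j|x_{e,j}|\le1$ and $x_e^\top\Sigma x_e\le1$.

This allows tanh, GELU and SiLU. It allows one-hot tokens with $\Sigma=I$, and dense inputs in $[-1/d,1/d]^d$ with $\Sigma=dI$.

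### 2.1 From AdamW, MOGA and Muon to One Stability Property

Backpropagation computes
$$u_{K-1}=a,\qquad g_i=\sigma'(z_i)\odot u_i,\qquad u_{i-1}=W_i^\top g_i .$$
For each parameter, let $G^t$ be $w$ times its gradient at step $t$. For $W_i$, $b_i$ and $a$, this is the batch average of $\mathcal L_e'(f)g_iy_{i-1}^\top$, $\mathcal L_e'(f)g_i$ and $\mathcal L_e'(f)y_{K-1}$ respectively, with $y_0=x$. Hidden matrices follow
$$W^{t+1}=(1-\lambda\eta_t)W^t-\eta_tD^t/w .$$
The *vector parameters* are $a$, the biases and the columns of $W_1$. They follow the same formula without the factor $1/w$.

**Assumption 2.** We have $\eta_t\ge0$, $0\le\lambda\eta_t\le1$ and $\sum_t\eta_t\le\tau$.

Fix $\epsilon>0$ and $\beta\in(0,1)$. The momentum is $\bar G=\sum_{s\le t}\alpha_{ts}G^s$ with $0\le\alpha_{ts}\le\beta^{t-s}$, which includes Nesterov-type variants. We consider three kinds of direction.

* **AdamW.** $D=\bar G/\sqrt{V+\epsilon^2}$ entrywise, with $V=\sum_s\alpha'_{ts}G^s\odot G^s$. Here $\alpha,\alpha'$ are the usual bias-corrected weights, with $\beta_1^2<\beta_2\le\beta^2$.
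* **Row and column normalization.** For $1\le p\le2$ and $[x]=\sqrt{x^2+\epsilon^2}$, put $D_{ij}=\bar G_{ij}[\bar G_{ij}]^{p-2}/N_i^{p-1}$, where $N_i^p=\frac1w\sum_j[\bar G_{ij}]^p$. At $\epsilon=0$ this is MOGA for $(p,\mathrm{mean})\to\infty$. The transposed rule is MOGA for $(1,\mathrm{mean})\to(q,\mathrm{mean})$ with $q=p/(p-1)\ge2$.
* **Muon** [15]. $D=w\sum_jc_jX(X^\top X)^j$, where $X=\bar G/(w\sqrt{\|\bar G\|^2+\epsilon^2})$. The polynomial is fixed, for example that of five Newton–Schulz steps.

Hidden matrices may use any of these rules, and vector parameters use AdamW. Each direction may be multiplied by a layerwise constant in $[0,1]$.

Throughout, $C$ depends only on $K,C_0,\tau$ and the constants in these rules. **It never depends on $w$, $T$, $d$ or the batches.**

**Fact 1.** For any two gradient sequences $G$ and $\tilde G$,
$$\|D^t\|\le C,\qquad \|D^t-\tilde D^t\|\le C\sum_{s\le t}\beta^{t-s}\|G^s-\tilde G^s\| .$$
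For AdamW, every entry of $D^t$ is at most $C$ in absolute value.

*Proof.* For AdamW, $\alpha_{ts}\le\beta_1^{t-s}$ and $(1-\beta_2)\beta_2^{t-s}\le\alpha'_{ts}\le\beta_2^{t-s}$. Entrywise, Cauchy–Schwarz gives $D^2\le\sum_s\alpha_{ts}^2/\alpha'_{ts}\le C$, and $|\partial D/\partial G^s|\le(\alpha_{ts}+|D|\sqrt{\alpha'_{ts}})/\epsilon$.

For row normalization, each row of $D$ has norm $\|\cdot\|$ at most $1$, because $2(p-1)\le p$. The function $x[x]^{p-2}$ is $\epsilon^{p-2}$-Lipschitz, and $N_i\ge\epsilon$ is $1$-Lipschitz in the row. So $D$ is $2/\epsilon$-Lipschitz in $\bar G$.

For Muon, $\bar G\mapsto X$ is a $1/\epsilon$-Lipschitz map into the Frobenius unit ball. The polynomial is bounded and Lipschitz there by submultiplicativity. ∎

Put $\mu_s=\sum_{t=s}^T\beta^{t-s}\eta_t$ for $s\le T$, and $\mu_{T+1}=1$. Give each $e\in\mathcal B_s$ the weight $\mu_e=\mu_s/|\mathcal B_s|$. These weights sum to at most $C$.

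### 2.2 A Length-Independent Master Theorem

We first describe the operations performed between multiplications by Gaussian matrices.

**Definition 2 (Mean-field maps).** Fix $m\ge1$ and $B\ge2$. A $C^2$ function of one or two real variables is *tame* if it and its partial derivatives up to order two are bounded by $B$. *Kernels* are functions of $(\mathbf x,\mathbf x')\in\mathbb R^N\times\mathbb R^N$, for any $N$, built as follows.

* A kernel of depth $0$ is $\phi(c^\top\mathbf x)$ or $\phi(c^\top\mathbf x')$, with $\phi$ tame and $\sum_r|c_r|\le B$.
* A kernel of depth $j+1$ is $\phi(\psi_1,\psi_2)$ or $\sum_rc_r\psi_r$. Here $\phi$ is tame, $\sum_r|c_r|\le B$, and the $\psi_r$ have depth at most $j$. The sum may have any finite number of terms.

For $v_1,\dots,v_N\in\mathbb R^w$, write $\mathbf v(i)=(v_1(i),\dots,v_N(i))$. A kernel produces the new vector
$$\Big(\tfrac1w\textstyle\sum_j\psi(\mathbf v(i),\mathbf v(j))\Big)_{i\le w}.\tag{1}$$
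An *$(m,B)$-map* computes one output vector in at most $m$ rounds. Each round forms any number of vectors (1) from those already available, using kernels of depth at most $m$. The same map is defined at every width.

Take at most $m$ independent matrices with independent $N(0,1/w)$ entries. Let $\zeta_s=\Xi_0x_s$, where $\Xi_0$ is an independent standard Gaussian matrix with $w$ rows and $|x_s|\le1$. Consider the recursion
$$v_s=\zeta_s+A_{(s)}H_s(v_1,\dots,v_{s-1})+H_s'(v_1,\dots,v_{s-1}),\qquad s=1,\dots,N.\tag{2}$$
Here $A_{(s)}$ is one of the matrices or its transpose, and $H_s,H_s'$ are $(m,B)$-maps. We call (2) *$\Lambda$-stable* if there are numbers $\ell_{sr}$, $r<s$, such that for all widths and all arguments
$$6\|\partial_rH_s\|_{\rm op}+\|\partial_rH_s'\|_{\rm op}\le\ell_{sr},\qquad \Lambda_s:=1+\sum_{r<s}\ell_{sr}\Lambda_r\le\Lambda .$$
Let $\mathcal C$ be the event that all the square matrices have operator norm at most $6$.

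**Theorem 1 (Master theorem).** Let (2) be $\Lambda$-stable. Let $F_w$ be the average entry of $\Psi(v_1,\dots,v_N)$ for an $(m,B)$-map $\Psi$. There is a number $F_\infty$ such that, with $\Gamma=(B\Lambda)^{C(m)}$, for all $w\ge1$ and $t\ge0$,
$$\mathbb P\big(|F_w-F_\infty|>\Gamma t/\sqrt w\big)\le2e^{-t^2}.\tag{3}$$
Moreover, every coordinate satisfies
$$\mathbb P\big(\mathcal C\cap\{|v_s(i)|>\Gamma t\}\big)\le2e^{-t^2}.\tag{4}$$

**Remark 1.** The length $N$ does not appear, and no Gram matrix is assumed to be invertible.

*Proof.* We write $\lesssim$ for inequality up to a factor $(B\Lambda)^{C(m)}$. Let $n=kw$ with $1\le k\le2w$. Split $\{1,\dots,n\}$ into $k$ blocks of size $w$, and write $i\sim j$ for indices in the same block. For $\theta\in[0,1]$, run (2) at width $n$ with matrices
$$A_{ij}=\sqrt{S_{ij}}\;\Xi_{ij},\qquad S_{ij}=\frac{1-\theta}n+\frac\theta w\mathbf 1_{i\sim j},$$
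where the $\Xi_{ij}$ are standard Gaussian. Let $F$ be the output, and let $\xi$ collect all the standard Gaussian variables.

In law, $A$ is $\sqrt{1-\theta}$ times a dense Gaussian matrix plus $\sqrt\theta$ times a block-diagonal one. By (G2) in Appendix A, all operator norms are at most $5$, except with probability $m(k+1)e^{-w/2}$.

**Step 1: sensitivities.** Treat the $\zeta_s$ as free vectors, and take suprema over all $\zeta$ and all matrices in $\mathcal C$. The Jacobians $J_{sr}=\partial_{\zeta_r}v_s$ have operator norms bounded by the entries of $(I-\ell)^{-1}$, whose row sums are the $\Lambda_s$. Differentiating (2) twice gives
$$\partial_{\zeta_r}\partial_{\zeta_{r'}}v_s=\sum_{t,o,o'}J_{st}\big(A_{(t)}\partial_o\partial_{o'}H_t+\partial_o\partial_{o'}H_t'\big)[J_{or},J_{o'r'}].$$
By Lemma 1, which also defines the norm $|||\cdot|||$, the value $h$ of any $(m,B)$-map on the solution satisfies
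$$\|h\|_\infty+\sum_r\sup\|\partial_{\zeta_r}h\|_{\rm op}+\sum_{r,s}\sup|||\partial_{\zeta_r}\partial_{\zeta_s}h|||\lesssim1.\tag{5}$$

Put $h_s=H_s(v_1,\dots,v_{s-1})$ and $R_{sr}=\partial_{\zeta_r}h_s$. A variation of the matrices acts like a variation of $\zeta$: for any function $Y$ of the solution,
$$\dot Y=\sum_t\partial_{\zeta_t}Y\,[\dot\zeta_t+\dot A_{(t)}h_t].\tag{6}$$
Suppose $|\dot\xi|\le1$. Then $|\dot\zeta_t|\le1$ and $\|\dot A_{(t)}\|_F\le1$. Since $S$ is doubly stochastic, Cauchy–Schwarz gives $|\dot A_{(t)}h_t|\le\|h_t\|_\infty$. So $v_s$, $h_s$ and $\Psi(v)$ are Lipschitz in $\xi$ on the convex set $\mathcal C$, with Euclidean constant $\lesssim1$.

Differentiating (6) for $Y=h_s$ with respect to $\zeta_r$ gives
$$\dot R_{sr}=\sum_t\partial_{\zeta_r}\partial_{\zeta_t}h_s[\,\cdot\,,\dot\zeta_t+\dot A_{(t)}h_t]+\sum_tR_{st}\dot A_{(t)}R_{tr}.$$
Hence $\|\dot R_{sr}\|_F\le\omega_{sr}$ for deterministic numbers with $\sum_r\omega_{sr}\lesssim1$.

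**Step 2: block averages agree.** For $X\in\mathbb R^n$, let $\operatorname{sd}(X)$ be the standard deviation of its $k$ block averages, so that $\operatorname{sd}(X)\le\|X\|$. By Step 1, a block average of $h_s\odot h_r$ has Lipschitz constant $\lesssim w^{-1/2}$ on $\mathcal C$. A block average of $\operatorname{diag}R_{sr}$ has Lipschitz constant at most $\omega_{sr}w^{-1/2}$.

Compose these functions with the Euclidean projection $\Pi$ onto $\mathcal C$. The projection commutes with permutations of the blocks, so the $k$ averages have the same expectation. The Poincaré inequality gives
$$\mathbb E\,\mathbf 1_{\mathcal C}\operatorname{sd}(h_s\odot h_r)\lesssim w^{-1/2},\qquad \mathbb E\,\mathbf 1_{\mathcal C}\operatorname{sd}(\operatorname{diag}R_{sr})\le\omega_{sr}w^{-1/2}.\tag{7}$$

**Step 3: from dense to block-diagonal.** Let $\chi\in[0,1]$ be a smooth function of the matrices that equals $1$ when all norms are at most $5$ and vanishes outside $\mathcal C$. Mollifying an indicator entrywise at scale $1/(2n)$ gives one whose first and second partial derivatives are $O(n^2)$. Gaussian integration by parts gives
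$$\frac d{d\theta}\mathbb E[\chi F]=\frac12\sum_A\sum_{i,j}S'_{ij}\,\mathbb E\,\partial^2_{A_{ij}}(\chi F),\qquad S'_{ij}=\frac{\mathbf 1_{i\sim j}}w-\frac1n .$$
The terms in which $\chi$ is differentiated total $\lesssim n^3(k+1)e^{-w/2}\lesssim w^{-1/2}$.

For the remaining term, let $E_s=\partial A_{(s)}/\partial A_{ij}\in\{0,e_ie_j^\top,e_je_i^\top\}$. Put $\bar v_s=n\nabla_{\zeta_s}F$ and $Q_{sr}=n\nabla_{\zeta_s}\nabla_{\zeta_r}F$. Applying (6) twice gives
$$\partial^2_{A_{ij}}F=\frac1n\sum_{s,r}h_s^\top E_s^\top Q_{sr}E_rh_r+\frac2n\sum_{s,r}\bar v_s^\top E_sR_{sr}E_rh_r .$$
By (5),
$$\sum_s\sup|\bar v_s|\lesssim\sqrt n,\qquad\sum_{s,r}\sup\|Q_{sr}\|_F\lesssim\sqrt n,\qquad\sum_r\sup\|R_{sr}\|_F\lesssim\sqrt n.\tag{8}$$
Let $(x,P,y)$ stand for $(h_s,Q_{sr},h_r)$ or $(\bar v_s,R_{sr},h_r)$. Since $S'$ is symmetric, summing a nonzero term against $S'_{ij}$ gives one of two expressions.

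*Case 1: crossing indices.* Using $\sum_j(S'_{ij})^2\le1/w$,
$$\Big|\frac1n\sum_{i,j}S'_{ij}x_iP_{ji}y_j\Big|\le\frac{|x|\,\|P\|_F\,\|y\|_\infty}{n\sqrt w}.$$
By (8), these terms sum to $\lesssim w^{-1/2}$.

*Case 2: nested indices.* The expression $\frac1n\sum_{i,j}S'_{ij}x_iy_iP_{jj}$ is the covariance, over the $k$ blocks, of the block averages of $x\odot y$ and $\operatorname{diag}P$. For the two kinds of triple, its absolute value is therefore at most
$$\operatorname{sd}(h_s\odot h_r)\,\frac{\|Q_{sr}\|_F}{\sqrt n}\qquad\text{and}\qquad\frac{|\bar v_s|\,\|h_r\|_\infty}{\sqrt n}\operatorname{sd}(\operatorname{diag}R_{sr}).$$
By (7) and (8), the expectations on $\mathcal C$ sum to $\lesssim w^{-1/2}$.

Integrating in $\theta$ and removing $\chi$ shows that $|\mathbb E_{\theta=0}F-\mathbb E_{\theta=1}F|\lesssim w^{-1/2}$.

**Step 4: from block-diagonal to independent.** At $\theta=1$ the blocks still interact through the averages (1). Run the width-$w$ recursion separately in each block, and let $v^\oplus$ be the concatenation of the independent solutions $v^1,\dots,v^k$. For a map $H$, put
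$$\Delta H=\textstyle\bigoplus_bH(v^b)-H(v^\oplus).$$
Then $v^\oplus$ solves the width-$n$ recursion with $\zeta_s$ replaced by $\zeta_s+A_{(s)}\Delta H_s+\Delta H_s'$.

Apply Lemma 2 to the width-$w$ solutions composed with $\Pi$. It gives $\mathbb E\mathbf 1_{\mathcal C}\|\Delta H\|\lesssim w^{-1/2}$ for each of $H=H_s,H_s',\Psi$. By (5), these errors enter the output with summable deterministic weights. Hence $|\mathbb E_{\theta=1}F-\mathbb EF_w|\lesssim w^{-1/2}$.

**Step 5: conclusion.** We have shown that $|\mathbb EF_{kw}-\mathbb EF_w|\lesssim w^{-1/2}$ for $k\le2w$. For $w\le w'\le2w$, compare both widths with $ww'$ to get $|\mathbb EF_{w'}-\mathbb EF_w|\lesssim w^{-1/2}$. Summing over dyadic scales gives a limit $F_\infty$ with $|\mathbb EF_w-F_\infty|\lesssim w^{-1/2}$.

Now take $k=1$. The function $F_w\circ\Pi$ has Lipschitz constant $\lesssim w^{-1/2}$. It differs from $F_w$ by $\lesssim1$, and only with probability at most $me^{-w/2}$. Gaussian concentration gives (3).

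Finally, the coordinates of $v_s\circ\Pi$ are exchangeable and have Lipschitz constant $\lesssim1$. By (2), $\mathbb E\|v_s\circ\Pi\|^2\lesssim1$, so their means are $\lesssim1$. This gives (4). ∎

### 2.3 Transfer for Any Number of Steps

One operation in ordinary training lacks a width-independent Lipschitz bound. It is the product $\sigma'(z_i)\odot u_i$, in which a few entries of $u_i$ could be large. We therefore limit these entries, as Graves [17] did for recurrent networks.

**Definition 3 (Saturated training).** Fix a smooth odd function $c$ with $0\le c'\le1$ that is the identity on $[-1,1]$ and is constant on $[2,\infty)$. For $M\ge1$, put $c_M(x)=Mc(x/M)$. Saturated training uses
$$g_i=\sigma'(z_i)\odot c_M(u_i),\qquad i\le K-2.$$
If $\sigma$ is unbounded, it also uses $y_i=\sigma(c_M(z_i))$. Its final loss is $\tilde L_w$. The level may vary with the step, layer and direction, in which case $M$ denotes the largest level.

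Put $\bar M=M$ if $|\sigma|\le C_0$, which we call the bounded case, and $\bar M=M^C$ otherwise.

**Theorem 2 (Uniform transfer).** Under Assumptions 1 and 2 there is a number $\tilde L_\infty$ such that, for all $w\ge1$ and $t\ge0$,
$$\mathbb P\big(|\tilde L_w-\tilde L_\infty|>\Gamma t/\sqrt w\big)\le2e^{-t^2},\qquad\Gamma=\min\{e^{C\bar M},\,(2M)^{C(T+1)}\}.$$

**Corollary 1 (Tuning on the proxy).** Consider at most $w$ configurations $h$ of learning rate, schedule, weight decay and batches, with common $C$ and $M$. Let $\hat h$ minimize the observed loss at width $w$. For every $w'\ge w$, with probability at least $1-1/w$,
$$\tilde L_{w'}(\hat h)\le\min_h\tilde L_{w'}(h)+4e^{C\bar M}\sqrt{\log(4w^2)/w}.$$
Moreover, $|\mathbb E\tilde L_w-\tilde L_\infty|\le2e^{C\bar M}/\sqrt w$ for every configuration. Thus, if $\tilde L_\infty$ has a well-separated minimizer in an interval of peak learning rates, the minimizers of $\mathbb E\tilde L_w$ converge to it.

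The corollary follows from a union bound and from integrating the tail.

**Remark 2.** The rate $w^{-1/2}$ is optimal. Already for $T=0$, $\sigma=\tanh$ and $\mathcal L_e(f)=f$, the loss on one input with $x^\top\Sigma x=1$ has variance of order $1/w$.

*Proof of Theorem 2.* We write training in the form (2) and bound $\Lambda$.

**The recursion.** The *forward variables* of step $t$ are $a^t$ and the $z_{e,i}$ for $e\in\mathcal B_t$. Its *backward variables* are the $u_{e,i}$ with $i\le K-2$. One more variable is a standard Gaussian vector, of which the initial $a$ is a tame entrywise function.

Unrolling the updates gives $W_i^t=\rho_tA_i-\frac1w\sum_{s<t}\eta_{ts}D^s_{W_i}$ for hidden matrices, with $0\le\rho_t\le1$ and $0\le\eta_{ts}\le\eta_s$. Therefore
$$z_{e,i}=A_i(\rho_ty_{e,i-1})-\sum_{s<t}\eta_{ts}\Big(\tfrac1wD^s_{W_i}y_{e,i-1}+D^s_{b_i}\Big),$$
$$u_{e,i-1}=A_i^\top(\rho_tg_{e,i})-\sum_{s<t}\eta_{ts}\tfrac1w(D^s_{W_i})^\top g_{e,i}.$$
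Likewise, $z_{e,1}$ is the Gaussian vector $\rho_tA_1x_e$ plus a linear combination of vector updates whose absolute coefficients sum to at most $2\tau$. The formula for $a^t$ is similar. By Fact 1, $\|a^t\|_\infty\le C$, so we may replace $a^t$ by $c_C(a^t)$ wherever it is used.

We regard $y,g,f,G,D$ as functions of the variables, defined by their formulas for arbitrary values of those variables.

**These are mean-field maps.** All these quantities have entries bounded by $CM^C$. The scalar functions involved can therefore be extended from their ranges to tame functions with $B=CM^C$.

The outputs $f$ are averages, which we store as constant vectors. The entries of $G^s$, $\bar G$, $V$ and the AdamW direction are then kernels of bounded depth, because sums over examples and steps have bounded total coefficients. Multiplying a vector by such a matrix over $w$, or by its transpose, takes one round (1). Row and column norms take one more round, and $\|\bar G\|^2$ takes two. Applying the Muon polynomial takes a bounded number of rounds. Hence $m\le C$, and the final loss is an admissible output.

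**Stability.** First let $\sigma$ be bounded. For all values of the variables, $\|y\|_\infty\le C$ and $\|g\|_\infty\le CM$, and
$$\|\dot g_i\|\le CM\|\dot z_i\|+C\|\dot u_i\|,\qquad|\dot f|\le C(\|\dot a\|+\|\dot z_{K-1}\|).$$
So the Lipschitz weights of $G^s$ total at most $CM$ on the forward variables of step $s$, and at most $C$ on its backward variables.

Let $Z_t$ and $U_t$ be the largest values of $\Lambda_s$ over the forward and backward variables of step $t$. Put
$$\Theta_t=1+\sum_{s<t}\mu_s(MZ_s+U_s).$$
Fact 1 and the formulas above give
$$\Lambda(z_{e,i})\le C\Lambda(z_{e,i-1})+C\Theta_t,\qquad\Lambda(u_{e,i-1})\le C\Lambda(u_{e,i})+CM\Lambda(z_{e,i})+CM\Theta_t,$$
together with $\Lambda(z_{e,1}),\Lambda(a^t)\le C\Theta_t$. Passing through the layers yields $Z_t\le C\Theta_t$ and $U_t\le CM\Theta_t$. Thus $\Theta_{t+1}\le(1+CM\mu_t)\Theta_t$.

For unbounded $\sigma$, each weight grows by at most a fixed power of $M$. In both cases,
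$$\Lambda\le C\bar M\prod_{t\le T}(1+C\bar M\mu_t).\tag{9}$$
Since $\sum_t\mu_t\le C$, Theorem 1 completes the proof. ∎

**Remark 3 (Growing horizons).** For fixed weight decay $\lambda>0$ we have $\sum_s\eta_{ts}\le1/\lambda$, so $\tau$ enters only through the product in (9). Then $\Gamma\le e^{C'(1+\tau)}$, with $C'$ depending on $M$ and $\lambda$ but not on $\tau$. The error is $w^{-1/2+o(1)}$ whenever $\tau=o(\log w)$.

> **Message:** With saturation, a sufficient proxy width is determined by the sum of the learning rates. It does not grow with the number of steps or tokens.

### 2.4 Transfer Under Ordinary Backpropagation

We now remove the saturation. The *tail mass* $\mathcal E_w(M)$ of a run is defined by
$$\mathcal E_w(M)^2=\sum_e\mu_e\sum_v\big\|(|v|-M)_+\big\|^2 .$$
Here $v$ ranges over the signals of example $e$ to which Definition 3 applies $c_M$, and $(|v|-M)_+$ is taken entrywise. If the levels vary, each signal is compared with its own level. Unless stated otherwise, the tail mass is measured in the ordinary run.

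**Theorem 3 (Any batch size).** Under Assumptions 1 and 2 there are a number $L_\infty$ and a constant $C_T$, depending only on $C$ and $T$, such that for $w\ge C_T$,
$$\mathbb P\big(|L_w-L_\infty|>(\log w)^{C_T}/\sqrt w\big)\le w^{-10}.$$

**Theorem 4 (The proxy certifies transfer).** Suppose also that $\sigma$ is bounded. For any number of steps, every $M\ge1$ and all $w'\ge w$,
$$\mathbb E|L_{w'}-L_w|\le e^{CM}\big(\mathbb E\,\mathcal E_w(M)+w^{-1/2}\big)^{1/4}.$$
The left side is also at most $e^{CM}\big(\mathbb E\,\mathcal E_w(M)+\mathbb E\,\mathcal E_{w'}(M)+w^{-1/2}\big)$.

**Remark 4.** The first bound involves only the narrow model. Suppose its backward signals have Gaussian tails, $\mathbb E\,\mathcal E_w(M)\le C'e^{-c'M^2}$. Taking $M\asymp\sqrt{\log w}$ bounds the error by $w^{-1/8+o(1)}$ at all larger widths. Gaussian tails at both widths give $w^{-1/2+o(1)}$.

Both theorems use the following comparison, which needs light tails in only one of the two runs.

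**Proposition 1.** Start the ordinary and saturated runs from the same initialization. With probability at least $1-Ce^{-w/2}$,
$$|L_w-\tilde L_w|+\Big(\sum_e\mu_e\sum_v\|v-\tilde v\|^2\Big)^{1/2}\le\min\{e^{CM},(CM)^{T+2}\}\,\mathcal E,$$
where $\mathcal E$ is the tail mass of either run.

*Proof.* Put $\omega_e=1+\|A_1x_e\|$. Since $\mathbb E\exp(w\|A_1x_e\|^2/4)\le2^{w/2}$, Jensen's and Markov's inequalities give $\sum_e\mu_e\omega_e^2\le C$, except with probability $e^{-w/2}$. Work on this event and on $\mathcal C$. By Fact 1, in both runs the hidden matrices have operator norm at most $C$. Hence $\|y_{e,i}\|\le C\omega_e$ and $\|g_{e,i}\|\le C$.

Let $\delta_t$ be the largest distance between corresponding parameters at step $t$, using $\|\cdot\|_F$ for hidden matrices and $\|\cdot\|$ for vector parameters. Write $\mathcal E^2=\sum_e\mu_e\varepsilon_e^2$. Since $c_M$ is $1$-Lipschitz, $\|v-c_M(\tilde v)\|\le\|v-\tilde v\|+\varepsilon_e$, whichever run defines $\mathcal E$.

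By induction over layers, the differences in $z$, $y$ and $f$ are at most $C(\omega_e\delta_t+\varepsilon_e)$. For the backward pass, write
$$g-\tilde g=\sigma'(z)\odot(u-c_M(\tilde u))+(\sigma'(z)-\sigma'(\tilde z))\odot c_M(\tilde u).$$
The factor $M$ multiplies only forward differences. So the differences in $u$ and $g$ are at most $CM(\omega_e\delta_t+\varepsilon_e)$, and the gradients of example $e$ differ by at most $CM\omega_e(\omega_e\delta_t+\varepsilon_e)$.

Put $\Omega_s=\sum_{e\in\mathcal B_s}\mu_e\omega_e^2$. Fact 1 and Cauchy–Schwarz give
$$\delta_t\le CM\sum_{s<t}\Omega_s\delta_s+CM\mathcal E,\qquad\text{so}\qquad\delta_t\le CM\mathcal E\prod_{s\le T}(1+CM\Omega_s).$$
Since $\sum_s\Omega_s\le C$, substituting this into the bounds on the signals proves the claim. ∎

*Proof of Theorem 3.* Group the variables by step, layer and direction into at most $2K(T+1)$ stages. Each stage depends only on earlier stages and their saturation levels.

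Choose the levels recursively, starting from $M_0=1$. Applied to the recursion up to stage $\nu$, bound (4) holds at every width with $\Gamma_\nu=(2M_{\nu-1})^{C(T+1)}$. Set $M_\nu=\Gamma_\nu\log w$. All levels are then at most $(\log w)^{C_T}$. At every width $n$, the saturated run satisfies
$$\mathbb E\,\mathbf 1_{\mathcal C}\,\mathcal E^2\le(\log w)^{C_T}e^{-\log^2w}.$$

By Markov's inequality, Proposition 1 and Theorem 2, there is a number $L^{(w)}$ such that for all $n\ge w\ge C_T$,
$$\mathbb P\big(|L_n-L^{(w)}|>(\log w)^{C_T}/\sqrt w\big)\le w^{-10}.$$
Using this for two values of $w$ and a common $n$ shows that $L^{(w)}$ is Cauchy and lies within $(\log w)^{C_T}/\sqrt w$ of its limit $L_\infty$. Take $n=w$ and enlarge $C_T$. ∎

*Proof of Theorem 4.* The losses are bounded by $C$, so the exceptional events contribute only $Ce^{-w/2}$. The second bound follows directly from Proposition 1 and Theorem 2.

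For the first, saturate at level $2M$. Choose a smooth $\varphi$, with first and second derivatives bounded by $C$, such that
$$\mathbf 1_{|x|\ge2M}\le\varphi(x)\le\min\{1,C(|x|-M)_+\}.$$
At width $n$, let $P_n=\sum_e\mu_e\sum_{i\le K-2}\langle\mathbf 1,\varphi(\tilde u_{e,i})\rangle$. Write $\varepsilon=\mathbb E\,\mathcal E_w(M)+w^{-1/2}$. We may assume $\varepsilon\le1$.

Proposition 1 at width $w$ gives $\mathbb E|L_w-\tilde L_w|+\mathbb EP_w\le e^{CM}\varepsilon$. The quantity $P_n$ is itself an admissible output in Theorem 1, so $\mathbb EP_{w'}\le e^{CM}\varepsilon$.

By (4), the coordinates of the saturated run have fourth moments at most $e^{CM}$ on $\mathcal C$. By Cauchy–Schwarz, its tail mass at width $w'$ and level $2M$ satisfies $\mathbb E\mathbf 1_{\mathcal C}\mathcal E^2\le e^{CM}\varepsilon^{1/2}$. Proposition 1 at width $w'$ now gives $\mathbb E|L_{w'}-\tilde L_{w'}|\le e^{CM}\varepsilon^{1/4}$. Theorem 2 compares $\tilde L_w$ with $\tilde L_{w'}$. ∎

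### 2.5 Exact Orthogonalization Does Not Transfer Uniformly

Fact 1 bounds each weight update in Frobenius norm. The exact polar factor can have Frobenius norm $\sqrt w$, so a wider network can use it to learn more rare tokens in one step. This moves the optimal learning rate.

Take $K=3$, $\sigma=\sin$, $\Sigma=I$ and one-hot inputs $e_0,\dots,e_d$. The batch contains $d$ copies of $e_0$, with loss $\mathcal L_0(f)=\log\cosh(f-\gamma)$. It also contains one copy of every other input, with loss $\mathcal L_1(f)=\log\cosh(f-1)$.

Train only $W_2$, for one step: $W_2=A_2+\eta O$. Here $O$ maximizes the Frobenius inner product with the negative gradient subject to $\|O\|_{\rm op}\le1$. Let $L_w(\eta)$ be the resulting loss on the batch.

**Theorem 5.** There are absolute constants $\bar\eta,c_*>0$ with the following property. For every $\delta\in(0,\frac12)$ there are $\gamma\in(0,1)$ and an integer $k$ such that, whenever $w\ge k$, $d=kw$ and $w'\ge k^2w$, with probability at least $1-\delta$ the minimizers over $[0,\bar\eta]$ satisfy
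$$\eta_w\le\delta\bar\eta,\qquad\eta_{w'}\ge(1-\delta)\bar\eta,\qquad L_{w'}(\eta_w)\ge L_{w'}(\eta_{w'})+c_*.$$
On the same data, row normalization with $p=2$ and $\epsilon=0$ has a single limiting loss curve as $w,d\to\infty$, whatever their ratio.

*Proof.* Let the width $n$ and $d$ tend to infinity. All limits are in probability. They are uniform in $\eta\in[0,1]$, because outputs are $1$-Lipschitz in $\eta$.

Put $h_x=\sin(A_1e_x)$, $g_x=a\odot\cos(A_2h_x)$ and $g\otimes h=gh^\top/n$. The entries of the $h_x$ are independent and symmetric. Let $s^2$ be their variance. Let $Z\sim N(0,s^2)$, and let $\mathsf a$ be independent of $Z$ and uniform on $[-1,1]$. For $j=0,1$, define
$$\psi_0=\cos,\qquad\psi_1=\cos-\,\mathbb E\cos Z,\qquad\nu_j=\|\mathsf a\psi_j(Z)\|_{L^2},$$
$$F_j(\eta)=\mathbb E\big[\mathsf a\sin\big(Z+\eta s\,\mathsf a\psi_j(Z)/\nu_j\big)\big].$$
Each initial output has second moment at most $1/n$. So, up to $o(1)$ in nuclear norm, the negative gradient is
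$$\frac{\tanh\gamma}2\,g_0\otimes h_0+\frac{\tanh1}{2d}\sum_{x\ge1}g_x\otimes h_x.\tag{10}$$

**The frequent token.** Given $A_2$ and $a$, the terms of the sum in (10) are independent and odd in $h_x$. Its second part therefore has Frobenius norm $O_{\mathbb P}(d^{-1/2})$. Hence the top singular vectors of the negative gradient approach the directions of $g_0$ and $h_0$. The matrix $O$ maps the top right singular vector to the top left one, so $Oh_0=sg_0/\nu_0+o(1)$. The output on $e_0$ tends to $F_0(\eta)$.

**Case 1: $d/n\to\infty$.** For $\|V\|_{\rm op}\le7$, put $f_V(h)=\langle a,\sin(Vh)\rangle$. As a function of the Gaussian vector $A_1e_x$, it is odd and $7/\sqrt n$-Lipschitz. Thus $\mathbb E_h|f_V(h)|\le7/\sqrt n$. Symmetrization with random signs $\varsigma_x$ and two uses of (G5) give
$$\mathbb E\sup_V\frac1d\sum_{x\ge1}|f_V(h_x)|\le\frac7{\sqrt n}+C\,\mathbb E\sup_{|v|\le7}\Big|\frac1d\sum_{x\ge1}\varsigma_xv^\top h_x\Big|\le\frac7{\sqrt n}+C\sqrt{\frac nd}.$$
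So the loss tends to $\Phi_-(\eta)=\frac12\mathcal L_0(F_0(\eta))+\frac12\mathcal L_1(0)$.

**Case 2: $d/n\to0$.** By (G6), the Gram matrix of the $h_x/s$ tends to $I$ in operator norm. Taking a polar factor gives exactly orthogonal vectors $\hat h_x$ with $\|\hat h_x\|=s$ and $\max_x\|h_x-\hat h_x\|\to0$. The entries of the $A_2\hat h_x$ are independent copies of $Z$. Put
$$o_0=a\odot\psi_0(A_2\hat h_0)/\nu_0,\qquad o_x=a\odot\psi_1(A_2\hat h_x)/\nu_1\quad(x\ge1).$$
The matrix with these columns has independent, isotropic, uniformly sub-Gaussian rows. By (G6) again, there is a contraction $O^*$ with $\max_x\|O^*\hat h_x-so_x\|\to0$.

The rank-one matrix $a\otimes\frac1d\sum_{x\ge1}\hat h_x$ has norm at most $d^{-1/2}$. So (10) equals $\sum_x\kappa_x\,o_x\otimes\hat h_x+o(1)$ in nuclear norm, where $\kappa_0=\nu_0\tanh(\gamma)/2$ and $\kappa_x=\nu_1\tanh(1)/(2d)$ for $x\ge1$. Comparing the maximizer $O$ with $O^*$ gives
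$$\sum_x\kappa_x\langle o_x,O\hat h_x\rangle\ge s\sum_x\kappa_x-o(1).$$
Since $\|O\hat h_x\|\le s$, it follows that $\sum_x\kappa_x\|O\hat h_x-so_x\|^2\to0$. The loss therefore tends to $\Phi_+(\eta)=\frac12\mathcal L_0(F_0(\eta))+\frac12\mathcal L_1(F_1(\eta))$.

**The minimizers.** We have $F_j(0)=0$ and $F_j'(0)=s\nu_j>0$. Choose $\bar\eta\le1$ so that, on $[0,\bar\eta]$,
$$F_0'>0\qquad\text{and}\qquad\tanh(F_0)F_0'+\tanh(F_1-1)F_1'<0 .$$
For every $\gamma>0$, the slope of $\Phi_+$ on this interval is then below a negative absolute constant. With $\gamma=F_0(\delta\bar\eta/2)$, the unique minimizer of $\Phi_-$ is $\delta\bar\eta/2$. The two limits hold along all sequences in their cases, so the claim holds for all sufficiently large $k$.

**Row normalization.** In (10), the rows of the second part vanish in mean square relative to the scale of the first. The empirical law of the entries of $g_0$ has a limit with no atom at $0$. So the normalized update is $\operatorname{sign}(g_0)\otimes h_0/s+o(1)$ in Frobenius norm. The output on $e_0$ tends to $\mathbb E[\mathsf a\sin(Z+\eta s\operatorname{sign}(\mathsf a\cos Z))]$. The other outputs tend to $0$ on average, because $\mathbb E\langle h_0,h_x\rangle^2\le1/n$. Neither limit depends on $d/n$. ∎

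> **Message:** Xu, Li and Lu [1] suggested from a smoothness bound that Muon scales less reliably than row normalization. For exact Muon, Theorem 5 exhibits this separation in the optimal learning rate itself. A fixed Newton–Schulz polynomial restores uniform transfer, but the constant in Theorem 2 must blow up as the polynomial approaches the polar factor.

## 3 Generalization to Transformers

Consider a Transformer with fixed numbers of blocks, heads, positions and output classes. Its head dimension is $w$, and its other hidden dimensions are fixed multiples of $w$. Attention logits and output logits are normalized inner products. It uses LayerNorm or RMSNorm with a positive regularizer, GELU or SwiGLU blocks, and cross-entropy loss.

Hidden matrices have Gaussian fan-in initialization and use any rule of Section 2.1. The vector parameters use AdamW. They are the embedding columns (standard Gaussian), the output rows (uniform), the gains (one) and the biases (zero). Saturation applies $c_M$ to every embedding lookup and to every product with a hidden matrix or its transpose.

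**Theorem 6.** Under Assumption 2, the conclusions of Theorem 2 and Corollary 1 hold for this Transformer. The constant $\Gamma$ depends only on the fixed architecture parameters, the optimizer constants, $M$ and $\tau$. It does not depend on the number of steps, the batches or the input vocabulary.

*Proof.* Split hidden vectors into boundedly many vectors of length $w$, and hidden matrices into $w\times w$ blocks. The variables of (2) are the embedding lookups, the block products, and the current gains, biases and output rows. The last three have bounded entries by Fact 1.

Given these variables, every other forward quantity for one example comes from bounded inputs by boundedly many averages and smooth scalar operations. The same is true backward once vector gradients are multiplied by $w$. Indeed, the adjoint of an average is then a broadcast, and the adjoint of a broadcast is an average. Each gradient block is a batch average of boundedly many outer products per example. The argument for Theorem 2 therefore gives $(m,B)$-maps with $m$ and $B$ bounded.

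Each step has boundedly many stages. A variable has total Lipschitz weight at most $C'$ on earlier stages of its own step. By Fact 1, it has total weight at most $C'\mu_s$ on an earlier step $s$. After enlarging $C'$, we get $\Lambda\le C'\exp(C'\sum_s\mu_s)$, and Theorem 1 applies. ∎

## 4 Discussion

### 4.1 Related Work

**Hyperparameter transfer.** Tensor Programs give infinite-width limits of fixed computations [2], including entrywise adaptive optimizers [4]. Hayou [5] proved transfer for deep linear networks, and Ghosh, Wu and Bietti [7] formalized its rate. The closest result is that of Wen et al. [6]. They prove sharp $w^{-1/2}$ asymptotics for gradient descent on polynomial networks with fixed data and a fixed number of steps. Their growing-horizon results, like those of [8], concern linear models.

**Quantitative width limits.** Rates for a given tensor program appear in [9, 10]. Reeves [11] treats recursions like (2), with bounds exponential in their length. Mean-field bounds governed by training time rather than step count are known for two-layer networks [12], and for deep networks with hidden weights of order $1/w$ [13]. Neither model contains hidden matrices with $N(0,1/w)$ entries.

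**Optimizer geometry.** The operator-norm view of these optimizers is developed in [14, 1]. Kim et al. [16] analyze Muon's capacity in linear associative memory, and [7] contrasts Muon with Adam empirically. Theorem 5 turns a capacity effect of this kind into a failure of transfer.

**Techniques.** Interpolation between a system and its decoupled blocks is due to Guerra and Toninelli [18]. The split into crossing and nested terms parallels Bandeira, Boedihardjo and van Handel [19]. Golikov and Yang [20] use interpolation at a fixed width to prove universality of tensor programs. Proposition 1 is in the spirit of weak–strong uniqueness in fluid mechanics.

### 4.2 What remains open?

We have not proved that ordinary backpropagation keeps light tails over arbitrarily many steps. Theorem 4 reduces transfer in that setting to this property of the proxy.

Our constants grow at least exponentially in $\tau$ and $1/\epsilon$, so they do not give practical widths. Horizons with $\tau$ polynomial in $w$, which [6] treats for linear models, are not covered. Finally, our sharp rate concerns the loss. Under quadratic growth it locates the minimizer of the expected loss to $O(w^{-1/4})$, whereas [6] obtains $O(w^{-1/2})$ in its fixed setting.

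## 5 Conclusion

Learning-rate transfer does not require the width to exceed the batch size or the number of steps. With saturation, it holds at the optimal rate for AdamW, row and column normalization, and Newton–Schulz Muon, in deep networks and Transformers. For feedforward networks without saturation, it holds at any batch size over a fixed number of steps, and for bounded activations the proxy can certify longer runs. Exact orthogonalization admits no such uniform guarantee.

## Appendix A: Auxiliary Lemmas

We use the following standard facts [21, 22, 23].

* **(G1)** An $L$-Lipschitz real function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$.
* **(G2)** A $w\times w$ matrix with independent $N(0,1/w)$ entries has operator norm above $3$ with probability at most $e^{-w/2}$.
* **(G3, Maurey–Pisier)** If $Y$ is a Lipschitz map into a finite-dimensional normed space and $\xi,\xi'$ are independent standard Gaussian vectors, then $\|Y(\xi)-\mathbb EY\|_{L^2}\le\frac\pi2\|DY(\xi)\xi'\|_{L^2}$.
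* **(G4, Sudakov–Fernique)** Of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum.
* **(G5)** Applying a $1$-Lipschitz function that vanishes at $0$ to the coordinates at most doubles the expected supremum of the absolute value of a Rademacher process.
* **(G6)** If $X\in\mathbb R^{n\times N}$ has independent isotropic rows of bounded sub-Gaussian norm and $N/n\to0$, then $\|X^\top X/n-I\|_{\rm op}\to0$ in probability.

For a tensor $T$ of order three, let $|||T|||$ be the largest Frobenius norm obtained by contracting any one of its three slots with a Euclidean unit vector. Applying a matrix in one slot multiplies this norm by at most the operator norm of the matrix. Below, $\lesssim$ hides a factor $B^{C(m)}$.

**Lemma 1.** For an $(m,B)$-map $H$, with suprema over all widths and arguments,
$$\sup\|H\|_\infty+\sum_r\sup\|\partial_rH\|_{\rm op}+\sum_{r,s}\sup|||\partial_r\partial_sH|||\lesssim1 .$$

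*Proof.* By induction on depth, the sup norms of a kernel and of all its first and second partial derivatives have sum $\lesssim1$.

Consider one operation (1). Its Jacobian in $v_r$ is a diagonal matrix bounded by $\|\partial_{x_r}\psi\|_\infty$, plus a matrix with entries at most $\|\partial_{x_r'}\psi\|_\infty/w$. Its second derivative in $(v_r,v_s)$ is dominated entrywise by
$$\delta_{ij}\delta_{il}+(\delta_{ij}+\delta_{il}+\delta_{jl})/w$$
times the sum of the sup norms of the corresponding second partials of $\psi$. Each of these four tensors has $|||\cdot|||\le1$.

This proves the claim for one round. The chain rule gives it for $m$ rounds. ∎

**Lemma 2.** Let $v=(v_1,\dots,v_N)$, where each $v_r\in\mathbb R^w$ is an $L$-Lipschitz function, in Euclidean norm, of a standard Gaussian vector $\xi$. Let $v^1,\dots,v^k$ be independent copies, with concatenation $v^\oplus$. For every $(m,B)$-map $H$,
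$$\mathbb E\,\Big\|H(v^\oplus)-\textstyle\bigoplus_bH(v^b)\Big\|\lesssim L/\sqrt w .$$

*Proof.* By Lemma 1, intermediate vectors in each copy have Lipschitz constant $\lesssim L$, and errors pass between rounds with summable weights. So it suffices to treat one operation (1). Put
$$Y(\mathbf x)=\frac1w\sum_j\psi(\mathbf x,\mathbf v(j)),\qquad\Delta=\sup_{\mathbf x}|Y(\mathbf x)-\mathbb EY(\mathbf x)| .$$
Every coordinate of the error in block $b$ is at most $\Delta^b+\frac1k\sum_{b'}\Delta^{b'}$. It remains to prove $\|\Delta\|_{L^2}\lesssim L/\sqrt w$.

Fix $v$, and let $\gamma$ be standard Gaussian in $\mathbb R^w$. For a bounded continuous function $\chi(\mathbf x,\mathbf x')$, define the norm
$$\mathcal N(\chi)=\|\chi\|_\infty+\frac1{\sqrt w}\,\mathbb E_\gamma\sup_{\mathbf x}\sum_j\gamma_j\chi(\mathbf x,\mathbf v(j)).$$
If $\chi$ depends only on $\mathbf x$, or only on $\mathbf x'$, then $\mathcal N(\chi)\le2\|\chi\|_\infty$. If $\phi$ and its first partials are bounded by $B$, then (G4) gives
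$$\mathcal N(\phi(\chi_1,\chi_2))\le2B\big(1+\mathcal N(\chi_1)+\mathcal N(\chi_2)\big).$$
Applying (G4) to multiplication on $[-1,1]^2$ and rescaling gives $\mathcal N(\chi_1\chi_2)\le4\mathcal N(\chi_1)\mathcal N(\chi_2)$. Induction on depth, with the chain rule, now yields
$$\mathcal N(\psi)+\sum_r\mathcal N(\partial_{x_r'}\psi)\lesssim1,\tag{11}$$
uniformly in $v$.

Apply (G3) with the sup norm over finite sets of points $\mathbf x$, and let these sets increase to a dense set. This gives
$$\|\Delta\|_{L^2}\le\frac\pi2\,\Big\|\sum_r\sup_{\mathbf x}\Big|\frac1w\sum_j\partial_{x_r'}\psi(\mathbf x,\mathbf v(j))\,(Dv_r\,\xi')_j\Big|\,\Big\|_{L^2}.$$
Given $\xi$, the vector $Dv_r\,\xi'$ is Gaussian with covariance at most $L^2I$. By Jensen's inequality, replacing it with $L\gamma$ can only increase the conditional $L^2$ norm of the $r$-th term. By (G1), that norm is then at most $CL\,\mathcal N(\partial_{x_r'}\psi)/\sqrt w$. Summing over $r$ and using (11) completes the proof. ∎
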